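\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}

\title{A Second Kind of Atom Resolves Homometric Ambiguities\\ for Generic Weights and Almost Every Labeling}
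\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1944 Patterson suggested that when a diffraction pattern fails to determine the positions of the atoms in a crystal, a second kind of atom should often remove the ambiguity. We prove this for point atoms with generic weights, with no assumption on the positions. Fix a dimension $d$ and $K\ge2$ kinds of atoms with positive frequencies. Take any $k$ points in the $d$-dimensional torus, for instance on a periodic grid, and assign kinds to them independently at random. With probability $1-O(k^{-c})$, uniformly in the choice of points, the exact Fourier magnitudes determine the crystal up to translation and reflection among all crystals made of these kinds of atoms. The positions are not assumed to be known, and $c>0$ depends only on $d$.
\end{abstract}

\section{Introduction}

A diffraction experiment records the Fourier magnitudes of a crystal and loses the phases. If the crystal consists of identical point atoms, the data amount to the multiset of differences between their positions. Inequivalent sets can share this multiset; they are then called \emph{homometric}. There is an algebraic description of such sets \cite{RS,Ros}, and on a circle they can form families of superpolynomial size \cite{LSS}. Explicit classifications are available only for very few points \cite{EJ}.

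Patterson ended his paper on these ambiguities \cite{Pat} by observing that real crystals seldom have only one kind of atom. He thought it very probable that a second kind ``will often resolve the ambiguities.'' Bendory, Edidin and Gonzalez \cite{BEG} supplied a framework for this prediction. They model a crystal as a sparse signal over a finite alphabet, and they show that for generic letters the Fourier magnitudes carry exactly the difference multisets of the associated partition. They illustrate Patterson's prediction on a pair of four-point subsets of $\Z_8$ \cite[Example 5.1]{BEG}, and leave open when these multisets determine the partition.

Earlier uniqueness theorems rely on structure that an arbitrary arrangement of atoms lacks. Ranieri, Chebira, Lu and Vetterli \cite{RCLV} assume that all differences between positions are distinct. Ghosh and Rigollet \cite{GR} treat sparse symmetric signals, and Edidin and Suresh \cite{ES} treat signals that are sparse in a generic basis. See \cite{BE20} for conjectures in the standard basis and \cite{ZZ} for questions of stability. For a fixed finite alphabet, Bendory and Edidin \cite{BE22} stated the expectation that a random sparse signal is determined with probability tending to one, and they posed the binary case as their Problem~3.

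We prove Patterson's prediction for \emph{every} set of positions. Let $S$ be any set of $k$ points in $\R^d/\Z^d$. Assign to each point, independently, one of $K\ge2$ generic weights with fixed positive probabilities. Theorem~\ref{thm:main} states that with probability $1-O(k^{-c})$, every signal over this alphabet with the same Fourier magnitudes is a translate of the given signal or of its reflection. The bound does not depend on $S$. The set may be dense or sparse, its Fourier transform may vanish at most frequencies, and it may be homometric to many other sets. The competing signal may have any support.

Averaging over $S$ gives the expectation of \cite{BE22} for generic alphabets with at least two non-zero letters, for any distribution of the support whose size tends to infinity. The binary problem corresponds to the single choice $S=\Z_N$; see Example~\ref{ex:full}.

The proof for two kinds of atoms has four parts.
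\begin{enumerate}
\item A height bound in cyclotomic fields shows that the random labels leave only $\exp(k^{1-c})$ candidates for the competing support.
\item On any one support, noisy intensities locate a random labeling approximately, up to polynomially many alternatives.
\item For a fixed competing support, we use this to find a linear relation between the two signals. It forces them to be close after a symmetry.
\item Two such signals that are close are equal.
\end{enumerate}

\begin{remark}
Our results concern exact data and give no efficient algorithm. Randomness of the labels is needed, since there are ambiguous labelings with arbitrarily many atoms of both kinds (Example~\ref{ex:product}).
\end{remark}

Section~\ref{sec:background} contains definitions and the known results that we use. Section~\ref{sec:two} treats two kinds of atoms, and Section~\ref{sec:finite} deduces the theorem for finite alphabets. Examples are in Section~\ref{sec:examples} and open questions in Section~\ref{sec:ext}.

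\section{Background}\label{sec:background}

Fix $d\ge1$. Throughout, $G$ is an abelian group in which every finite subgroup can be generated by $d$ elements. Examples are $\Z_N^d$, $\R^d/\Z^d$ and $\R^d$.

\begin{definition}[Homometric and equivalent partitions]
A \emph{symmetry} of $G$ is a map $\sigma(g)=h\pm g$. Let $(A_1,\dots,A_K)$ and $(A'_1,\dots,A'_K)$ be ordered partitions of finite sets $S,S'\subset G$. They are \emph{equivalent} if one symmetry maps $A_i$ to $A_i'$ for all $i$. Put
\[
c_{ij}[g]=\#\{(s,s')\in A_i\times A_j: s-s'=g\},
\]
and define $c'_{ij}$ likewise. The partitions are \emph{homometric} if $c_{ij}+c_{ji}=c'_{ij}+c'_{ji}$ for all $i,j$. A partition is \emph{determined} if it is equivalent to every homometric partition, of any set $S'$.
\end{definition}

\begin{definition}[Generic weights]
Real numbers $\alpha_1,\dots,\alpha_K$ are \emph{generic} if the products $\alpha_i\alpha_j$, $i\le j$, are linearly independent over $\Q$.
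\end{definition}

The Fourier magnitudes of the signal $\sum_i\alpha_i1_{A_i}$ determine its autocorrelation $\sum_{i,j}\alpha_i\alpha_jc_{ij}$, and conversely. Comparing coefficients gives the following form of \cite[Theorem 4.3]{BEG}.

\begin{lemma}\label{lem:generic}
Homometric partitions give signals with the same Fourier magnitudes for all real weights. For generic weights the converse holds.
\end{lemma}

In the rest of this section $G$ is finite. Let $\lambda$ be the uniform probability measure on the character group $\widehat G$. We write $\hat x(\chi)=\sum_gx(g)\chi(g)$, and $\hat S$ for the transform of $1_S$. Unmarked norms are Euclidean. For a set $S$ with $k$ elements put
\[
\kappa_S(\chi)=\frac1k\sum_{s\in S}\chi(s)^2 .
\]
The map $g\mapsto2g$ is at most $2^d$-to-one, so $\int|\kappa_S|^2d\lambda\le2^d/k$. For $z,z'\in\C$ we have
\begin{equation}\label{eq:iso}
\frac2k\sum_{s\in S}\re\big(z\overline{\chi(s)}\big)\re\big(z'\overline{\chi(s)}\big)=\re\big(z\overline{z'}\big)+\re\big(zz'\overline{\kappa_S(\chi)}\big).
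\end{equation}

\begin{lemma}[Frames]\label{lem:frame}
Let $S\subset T\subset G$ and $0<\eps<1$. There is a positive measure $\omega$ on $\widehat G$ with $O(|T|/\eps^2)$ atoms such that $\int|\kappa_S|^2d\omega\le2^{d+1}/k$ and
\[
\|z\|^2\le\int|\hat z|^2d\omega\le(1+\eps)\|z\|^2\qquad\text{for all }z\in\R^T.
\]
We call $\omega$ an \emph{$\eps$-frame for $(S,T)$}. Its total mass is at most $2$.
\end{lemma}

\begin{proof}
By the extension of \cite{BSS} in \cite{SHS}, any sum $B=\sum B_i$ of positive semidefinite $n\times n$ matrices admits weights $y_i\ge0$, of which $O(n/\eps^2)$ are non-zero, with $B\preceq\sum y_iB_i\preceq(1+\eps)B$. Apply this to the block matrices
\[
B_\chi=|G|^{-1}\Big((\re\chi(t-t'))_{t,t'\in T}\oplus|\kappa_S(\chi)|^2\Big).\qedhere
\]
\end{proof}

We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, with natural logarithms. We use the following standard facts.

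\begin{description}
\item[(F1)] Let $W$ be a standard Gaussian vector independent of $(X,U)$. For any functions $f,g$,
\[
I\big(X;f(X)+\sqrt t\,W\mid U\big)\le\E\|f(X)-g(U)\|^2/2t .
\]
\item[(F2)] \cite{GSV} Let the random vector $X$ take finitely many values, and let $\mathrm{mmse}(u)$ be the mean square error of $\E[X\mid X+\sqrt u\,W]$. Then $\int_0^\infty\mathrm{mmse}(u)u^{-2}du=2H(X)$.
\item[(F3)] \cite{Mar} Let $\mu$ be a product measure on $k$ coordinates. Any random vector $x$ can be coupled with $y\sim\mu$ so that their expected Hamming distance is at most $\sqrt{kD(x\|\mu)/2}$.
\item[(F4)] A random vector in $\{0,\pm1\}^k$ with at most $\delta k$ non-zero entries on average has entropy $O(k\sqrt\delta)$.
\item[(F5)] \cite{Fre} If a martingale starts at $0$, has increments bounded by $b$, and has conditional variances summing to at most $V$, then its final value has modulus at least $r$ with probability at most $2\exp(-r^2/2(V+br))$.
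\item[(F6)] (Maurey's method \cite{Pis}.) Fix $n$ characters and $b>0$. Let $w=\re\sum c_\chi\bar\chi$ be a combination of them with $2\sum|c_\chi|\le b$. Then $w$ is the mean of a random function taken from $\{0,\pm b\re\chi,\pm b\im\chi\}$. The average $\tilde w$ of $M$ independent copies lies in a set of at most $\binom{4n+M}{M}$ functions that does not depend on $w$, and $\Prob(|\tilde w(g)-w(g)|\ge r)\le2e^{-Mr^2/2b^2}$ for every $g$.
\end{description}

\section{Two kinds of atoms}\label{sec:two}

Put $a=1/(30d+60)$.

\begin{theorem}\label{thm:two}
Let $0<p<1$, and let $S\subset G$ be any set of $k$ points. Form $A\subset S$ by including each point independently with probability $p$. Then $(A,S\setminus A)$ is determined with probability at least $1-Ck^{-a}$, where $C$ depends only on $d$ and $p$.
\end{theorem}

We first reduce to finite groups. After translations, $S$ and any competing set $S'$ contain $0$, and then $S'\subset S-S$. The group generated by $S$ has the form $\Z^r\times G_0$ with $G_0$ finite. For a large prime $P$ it has a homomorphism to $\Z_P\times G_0$ that is injective on $S+S-S-S$, and the target is generated by $d$ elements. Homometric partitions have homometric images. If the images are related by $g\mapsto h\pm g$, then $h$ is the image of a point of $S'$, so the equivalence lifts by injectivity.

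For the rest of this section, $G$ is therefore finite and $k$ is sufficiently large. Positive constants $c,C$ may change from line to line. They depend only on $d$, $p$ and any indicated subscripts. Put $q=\min(p,1-p)$. We encode $A$ by the centered signal
\[
x=1_A-p1_S .
\]
Let $\Omega_S$ be the set of these signals and $\mu_S$ the law of $x$. On $\Omega_S$, squared Euclidean distance is Hamming distance. We call $(S',A')$ a \emph{competitor} if $(A',S'\setminus A')$ is homometric to $(A,S\setminus A)$. Then $|S'|=k$, and the centered signal $x'\in\Omega_{S'}$ satisfies
\begin{equation}\label{eq:comp}
|\hat x'|=|\hat x|,\qquad\sum_gx'(g)=\sum_gx(g).
\end{equation}

\subsection{Few supports compete}

\begin{proposition}\label{prop:supports}
There is a family $\mathcal L$ of at most $\exp(k^{1-a/2})$ sets of size $k$, depending only on $S$, with the following property. With probability at least $1-k^{-a}$, the support of every competitor has a translate in $\mathcal L$.
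\end{proposition}

As in algebraic approaches to bit retrieval (see \cite{Els}), we regard Fourier coefficients as cyclotomic integers. Let $\K$ be the field generated by the values of the characters. For a non-zero integral ideal $\mathfrak a$ of $\K$ put $\ell(\mathfrak a)=\log N(\mathfrak a)/[\K:\Q]$. Call $\chi$ \emph{rigid for $A$} if $\hat S(\chi)=0$, or if the ideal generated by $\hat S(\chi)$ and $\hat A(\chi)$ has $\ell<1/10$. For non-empty $T\subset G$ put
\[
\gamma_\chi(g)=(\ord\chi(g))^{-1/2},\qquad\Gamma_\chi(T)=\frac1{|T|^2}\sum_{t,t'\in T}\gamma_\chi(t-t').
\]
If $g$ has order $n$, then $\int\gamma_\chi(g)\,d\lambda=n^{-1}\sum_{e\mid n}\varphi(e)e^{-1/2}\le Cn^{-1/3}$. At most $n^{d+1}$ elements of $G$ have order at most $n$. Splitting at $n=|T|^{1/(d+2)}$ gives
\begin{equation}\label{eq:Gamma}
\int\Gamma_\chi(T)\,d\lambda\le C|T|^{-10a}.
\end{equation}

\begin{lemma}\label{lem:rigid}
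\emph{(i)} If $\chi$ is rigid and $(S',A')$ is a competitor, then $\hat S'(\chi)$ is a root of unity times $\hat S(\chi)$ or $\overline{\hat S(\chi)}$.

\emph{(ii)} The probability that $\chi$ is not rigid is at most $C\,\Gamma_\chi(S)^{1/2}\log k$.
\end{lemma}

\begin{proof}
We omit the argument $\chi$ and may assume $\hat S\ne0$.

(i) We have $|\hat S'|=|\hat S|$ and $|\hat A'+t\hat S'|=|\hat A+t\hat S|$ for all real $t$. Hence $\hat A'/\hat S'$ equals $\hat A/\hat S$ or its conjugate. Reflecting $(S,A)$ if necessary, assume the former, and put $u=\hat S'/\hat S$. All Galois conjugates of $u$ have modulus one, because $u\bar u=1$ and $\K$ is abelian. The logarithmic Weil height of $u$ is therefore $\ell(\mathfrak d)$, where $\mathfrak d$ is its denominator ideal. Since $u\hat S$ and $u\hat A$ are integral, $\mathfrak d$ contains $\hat S$ and $\hat A$. So the height is less than $1/10$. Amoroso and Dvornicich \cite{AD} proved that a non-zero element of an abelian number field is a root of unity if its height is less than $(\log5)/12=0.134\ldots$.

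(ii) Regard the prime powers $\mathfrak p^j$ dividing $(\hat S)$ as points of mass $\ell(\mathfrak p)$. The total mass is at most $\log k$. A divisor $\mathfrak a$ of $(\hat S)$ corresponds to a subset of mass $\ell(\mathfrak a)$, and greatest common divisors correspond to intersections.

Fix $B\subset S$. For $s\in S\setminus B$, let $X_s$ be the subset corresponding to $(\hat S,\hat B+\chi(s))$. The ideal corresponding to $X_s\cap X_{s'}$ divides $1-\chi(s-s')$. For a root of unity $\zeta$ of order $n>1$ we have $\ell((1-\zeta))\le\log n/\varphi(n)\le Cn^{-1/2}$. In all cases, then, $X_s\cap X_{s'}$ has mass at most $C\gamma_\chi(s-s')\log k$.

Let $b(B)$ count the $s\in S\setminus B$ for which $\chi$ is not rigid for $B\cup\{s\}$. Apply Cauchy--Schwarz to the sum of the indicators of these $X_s$. It gives
\[
(b(B)/10)^2\le Ck^2\,\Gamma_\chi(S)\log^2k .
\]
Counting pairs $(B,s)$ gives $\E\big[|A|\,1_{\chi\text{ not rigid}}\big]=\frac p{1-p}\E\,b(A)$. The claim follows, because $\Prob(|A|<pk/2)\le e^{-ck}$ and $\Gamma_\chi(S)\ge1/k$.
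\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:supports}]
We consider competitors with $0\in S'$, so that $S'\subset T_0:=S-S$. Let $\tr$ denote the average over Galois conjugates, and put $R_\chi(g)=\tr\chi(g)$. A root of unity of order $n$ has $|\tr\zeta|\le1/\varphi(n)\le Cn^{-1/2}$.

By Carath\'eodory's theorem there is a probability measure $\nu$ on $\widehat G$ with $O(k^4)$ atoms which gives the same integrals as $\lambda$ to $R_\chi(g)$ and $\gamma_\chi(g)$, for all $g\in T_0-T_0$. Likewise, for each atom $\chi$ there is a probability measure $\nu_\chi$ on $O(k^4)$ Galois conjugates of $\chi$ with $\int\psi(g)\,d\nu_\chi(\psi)=R_\chi(g)$ for the same $g$. For $t\in T_0$ put
\[
F_\chi(t)=\tr\big(\hat S'(\chi)\overline{\chi(t)}\big)=\int\hat S'(\psi)\overline{\psi(t)}\,d\nu_\chi,
\qquad e_\chi=\int|\hat S|^2d\nu_\chi=\int|\hat S'|^2d\nu_\chi .
\]
Then $\int F_\chi\,d\nu=1_{S'}$ on $T_0$, $\int e_\chi\,d\nu=k$, and $|F_\chi|\le\sqrt{e_\chi}$.

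By Lemma~\ref{lem:rigid}(ii) and \eqref{eq:Gamma}, the non-rigid characters have expected $\nu$-measure at most $Ck^{-5a}\log k$. With probability at least $1-k^{-a}$ their measure is at most $k^{-a}$. Assume this. Call $\chi$ \emph{good} if it is rigid and $e_\chi\le k^{1+a}$, and \emph{bad} otherwise. The bad characters have measure at most $2k^{-a}$. We now describe $S'$ by few choices from sets of size $k^{O(1)}$ that depend only on $S$.

\emph{Bad characters.} The function $\int_{\rm bad}F_\chi\,d\nu$ is a combination of the $k^{O(1)}$ atoms of the measures $\nu_\chi$. The moduli of its coefficients sum to at most $\int_{\rm bad}\sqrt{e_\chi}\,d\nu\le\sqrt{2k^{1-a}}$. By (F6), $Ck^{1-a}\log k$ choices specify it to within $1/10$ on all of $T_0$.

\emph{Good characters.} By Lemma~\ref{lem:rigid}(i), $F_\chi(t)=\sum_{s\in S}\tr(\zeta\chi(\pm s-t))$ for one sign and one root of unity $\zeta$. This function is $O(1/k)$ on $T_0$ unless some $\zeta\chi(\pm s-t)$ has order at most $k^4$, which leaves $k^{O(1)}$ values of $\zeta$. So each good $F_\chi$ is uniformly within $C/k$ of a member of a fixed set of $k^{O(1)}$ functions.

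Put $V(t)=\int_{\rm good}F_\chi(t)^2d\nu$. For $T\subset T_0$, the functions $\psi\mapsto\psi(t)$, $t\in T$, have Gram matrix $(R_\chi(t-t'))$ in $L^2(\nu_\chi)$. Bounding its operator norm by its Frobenius norm gives
\[
\sum_{t\in T}F_\chi(t)^2\le Ce_\chi|T|\,\Gamma_\chi(T)^{1/2}.
\]
By \eqref{eq:Gamma}, the average of $V$ over $T$ is at most $Ck^{1+a}|T|^{-5a}$. This is less than $k^{1-a}$ when $|T|\ge\sqrt k$. Hence $V<k^{1-a}$ outside fewer than $\sqrt k$ points. Sample $Ck^{1-a}\log k$ characters from $\nu$. By (F5), with positive probability the sample mean of $F_\chi1_{\chi\text{ good}}$ is within $1/10$ of $\int_{\rm good}F_\chi\,d\nu$ at all remaining points.

Adding the two approximations and rounding recovers $1_{S'}$ outside fewer than $\sqrt k$ points, and we list the errors. The number of such descriptions is $\exp(O(k^{1-a}\log^2k))$.
\end{proof}

\subsection{Noisy intensities on one support}

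Let $\omega$ be a $\frac12$-frame for $(S,T)$, where $|T|\le2k$. Let $\mathcal H$ be the real Hilbert space $L^2(\omega)$, which has dimension at most $Ck$. For $x\in\R^T$ define
\[
Q(x)=k^{-1/2}\big(|\hat x|^2-\|x\|^2\big)\in\mathcal H .
\]
This vector depends only on the Fourier magnitudes of $x$. It is a multilinear quadratic form in $x$, with
\[
\partial_sQ(x)=2k^{-1/2}\big(\re(\hat x\,\overline{\chi(s)})-x(s)\big).
\]
For $x\in\Omega_S$ and $w\in\mathcal H$,
\begin{equation}\label{eq:bessel}
\|\partial_sQ(x)\|\le3,\qquad\|Q(x)\|_{L^1(\omega)}\le4\sqrt k,\qquad\sum_{s\in S}\ip{w}{\partial_sQ(x)}^2\le64\|w\|_\infty^2 .
\end{equation}
For the last bound, pair with $z\in\R^S$ and use $\int|\hat x||\hat z|\,d\omega\le2\sqrt k\|z\|$. When $x\sim\mu_S$, each moment of $|\hat x(\chi)|/\sqrt k$ is bounded uniformly in $\chi$, by Hoeffding's inequality. In particular $\E\int|Q(x)|^jd\omega\le C_jk^{j/2}$.

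\begin{proposition}\label{prop:list}
For every $0<\delta<1$ there are $\tau,B>0$, depending only on $\delta,d,p$, such that the following holds for large $k$. Let $x\sim\mu_S$ and $Y=Q(x)+\sqrt\tau\,W$, where $W$ is an independent standard Gaussian vector in $\mathcal H$. There is a label $\Lambda=\Lambda(x,Y)$ with at most $k^B$ values such that
\[
\E\big\|x-\E[x\mid Y,\Lambda]\big\|^2\le\delta k .
\]
\end{proposition}

We will run a stationary random walk on the observation $Y$. Since $x$ has entropy $O(k)$, there is a time scale at which the displacement of the walk carries little information. If the proposition failed, the displacement would carry a great deal of information about every step. The lower bound adapts successive decoding \cite{Cov}, and the label comes from an energy increment argument as in \cite{FK}.

\begin{proof}
Let $\eps>0$ be small in terms of $\delta$, and put $\tau=\eps^3e^{-2/\eps^2}$.

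\emph{Step 1: the scale.} Apply (F2) to $Q(x)$, whose entropy is less than $k$. There must be a $u\in[\eps e^{-2/\eps^2},\eps]$ with $\mathrm{mmse}(u)\le\eps^2uk$. Put $t=\eps u$. Then $\tau\le\eps t$ and $t\le\eps^2$.

\emph{Step 2: the label.} Put $\phi(z)=z/\sqrt{1+|z|^2}$ and $\Phi(x)=\phi(\hat x/\sqrt k)\in L^2(\omega;\C)$. Given a label $\Lambda$, define
\[
\pi(x,Y)=\Phi(x)-\E[\Phi(x)\mid Y,\Lambda],\qquad w_s(x,Y)=\re\big(\pi(x,Y)\overline{\chi(s)}\big)\in\mathcal H .
\]
Thus $\|w_s\|_\infty\le2$. We claim that $\Lambda$ can be chosen so that, for every value of $Y$ and every $y\in\Omega_S$,
\begin{equation}\label{eq:incoh}
\Prob\Big(\max_{s,s'\in S}|\ip{w_s(x,Y)}{\partial_{s'}Q(y)}|>t\ \Big|\ Y\Big)\le e^{-1/t}.
\end{equation}
Fix $Y$ and start with a constant label. If \eqref{eq:incoh} fails for some $y$, append to the label the first offending pair $(s,s')$ and the sign of its inner product, or the fact that there is no such pair. On each new cell with an offending pair, the conditional mean of the old $\pi$ has norm at least $t/3$, by \eqref{eq:bessel}. So the conditional expectation, given $Y$, of $\|\E[\Phi\mid Y,\Lambda]\|^2$ increases by at least $t^2e^{-1/t}/9$. It never exceeds $2$, so the process stops after $O_\eps(1)$ rounds. Each round multiplies the number of labels by at most $2k^2+1$. This proves the claim with $k^B$ labels.

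Suppose that the conclusion of the proposition fails for this label. Let $s$ be uniform in $S$ and independent. We show that
\begin{equation}\label{eq:signal}
\E\ip{w_s(x,Y)}{\partial_sQ(x)}\ge\beta:=c\delta^2 .
\end{equation}
Put $z=\hat x/\sqrt k$, and let $z'$ be a conditionally independent copy given $(Y,\Lambda)$. By \eqref{eq:iso} and the bound on $\kappa_S$, the left side equals
\[
\E\int\re(\pi\bar z)\,d\omega+O(k^{-1/2})=\frac12\E\int\re\big((\phi(z)-\phi(z'))\overline{(z-z')}\big)d\omega+O(k^{-1/2}).
\]
The map $\phi$ is the gradient of $\sqrt{1+|z|^2}$. The last integrand is therefore at least $|z-z'|^2/M$, where $M=(1+|z|^2+|z'|^2)^{3/2}$. We have $\E\int|z-z'|^2d\omega\ge2\delta$ by assumption, and $\E\int|z-z'|^2M\,d\omega\le C$. Cauchy--Schwarz gives \eqref{eq:signal}. Note that $\beta$ does not depend on $\eps$.

\emph{Step 3: the walk.} Put $J=\lceil tk\rceil$ and $\rho=1-2/k$, so that $\rho^J\ge1/2$. Let $Y_0$ have the law of $Y$. Step $j$ of the walk, for $0\le j<J$, is as follows. Draw $x_j$ from the conditional law of $x$ given $Y=Y_j$. Choose $s_j\in S$ uniformly and resample that coordinate from its original distribution. Call the result $x_j^+$, and call the change in that coordinate $e_j\in\{0,\pm1\}$. With a fresh standard Gaussian vector $W_j$, put
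\[
Y_{j+1}=Q(x_j^+)+\rho\,(Y_j-Q(x_j))+\sqrt{\tau(1-\rho^2)}\,W_j .
\]
By induction, both $(x_j,Y_j)$ and $(x_j^+,Y_{j+1})$ have the law of $(x,Y)$. Moreover,
\begin{equation}\label{eq:walk}
Y_{j+1}-\rho Y_j=\Delta_j+\sqrt{\tau(1-\rho^2)}\,W_j,\qquad\Delta_j=e_j\partial_{s_j}Q(x_j)+\tfrac2kQ(x_j).
\end{equation}
Euler's identity shows that $\Delta_j$ has mean zero given $x_j$ and the past. Orthogonality of the increments gives $\E\|Y_J-\rho^JY_0\|^2\le Ctk$, and hence $\E\|Y_J-Y_0\|^2\le Ctk$. Finally, put $Z=Y_J+\sqrt t\,W_J$, with another fresh Gaussian vector.

\emph{Step 4: an upper bound on information.} Let $V=Q(x_{J-1}^+)+\sqrt u\,W'$, with $W'$ independent. Apply (F1) twice, comparing $Q(x_{J-1}^+)$ with $Y_0$, and $Y_J$ with $\E[Q(x_{J-1}^+)\mid V]$. We obtain
\begin{equation}\label{eq:upper}
\begin{aligned}
I(Y_J;Z\mid Y_0)&\le I(Y_J;V\mid Y_0)+I(Y_J;Z\mid V,Y_0)\\
&\le\frac{Ctk}{u}+\frac{\mathrm{mmse}(u)+C\tau k}{2t}\le C\eps k .
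\end{aligned}
\end{equation}

\emph{Step 5: a lower bound.} Let $\mathcal G_j$ be the history before step $j$, including $Y_j$. Since $Z$ depends on the walk only through $Y_J$, the chain rule gives
\begin{equation}\label{eq:chain}
I(Y_J;Z\mid Y_0)\ge\sum_{j<J}I(x_j;Z\mid\mathcal G_j,s_j).
\end{equation}
Fix $j$. Let $x^*$ be a copy of $x_j$ that is independent of everything else given $Y_j$. The $j$th term is the relative entropy of $(\mathcal G_j,s_j,x_j,Z)$ with respect to $(\mathcal G_j,s_j,x^*,Z)$. We distinguish these laws by the statistic
\[
X(y)=\ip{w}{Z-\rho^{J-j}Y_j},\qquad w=w_{s_j}(y,Y_j).
\]
For $y=x_j$ or $y=x^*$, equations \eqref{eq:bessel} and \eqref{eq:walk} give
\begin{equation}\label{eq:stat}
X(y)=\rho^{J-1-j}e_j\ip{w}{\partial_{s_j}Q(x_j)}+\sum_{l=j+1}^{J-1}\rho^{J-1-l}\ip{w}{\Delta_l}+N+O(k^{-1/2}).
\end{equation}
Given $\mathcal G_j,s_j,x_j,e_j$ and $y$, the variable $N$ is a centered Gaussian with variance at most $Ct$, and the sum is a martingale. By \eqref{eq:bessel}, each of its increments has variance at most $C/k$ given $x_l$ and the past.

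Take $y=x_j$. The inner product in the first term is bounded and has mean at least $\beta$, by \eqref{eq:signal}. Also $e_j\ne0$ with conditional probability at least $q$. So the first term has modulus at least $\beta/4$ with probability at least $c\beta$. For small $\eps$, Chebyshev's inequality gives
\[
\Prob(|X(x_j)|\ge\beta/8)\ge c\beta .
\]

Now take $y=x^*$. For $l\ge j$, let $B_l$ be the event that $\max_{s}|\ip{w}{\partial_sQ(x_l)}|>t$. Since $x^*$ and $x_l$ are independent given $Y_j$, \eqref{eq:incoh} gives $\Prob(B_l)\le e^{-1/t}$. Outside $B_j$, the first term of \eqref{eq:stat} has modulus at most $t$. For $l>j$, the event $B_l$ is known before $s_l$ is drawn, so the sum splits into two martingales. The increments on the events $B_l$ have total variance at most $Cte^{-1/t}$, and we apply Chebyshev's inequality to them. The other increments are bounded by $2t$ and have conditional variances summing to at most $Ct$, and we apply (F5). Together with the Gaussian tail of $N$, this gives
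\[
\Prob(|X(x^*)|\ge\beta/8)\le Ce^{-c\beta^2/t}.
\]

If an event has probabilities $P_1$ and $P_2$ under two laws, their relative entropy is at least $P_1\log(1/P_2)-\log2$. For small $\eps$, every term in \eqref{eq:chain} is therefore at least $c\beta^3/t$. The sum is at least $c\beta^3k$, which contradicts \eqref{eq:upper} when $\eps$ is a small enough multiple of $\beta^3$.
\end{proof}

\subsection{Distant competitors}

\begin{proposition}\label{prop:far}
For every $\delta>0$ there is $c_\delta>0$ such that the following holds for large $k$ and any two $k$-point sets $S,S'\subset G$. For $x\sim\mu_S$, the probability is at most $e^{-c_\delta k}$ that some $x'\in\Omega_{S'}$ satisfies \eqref{eq:comp} and
\begin{equation}\label{eq:far}
\|x\pm\sigma x'\|^2\ge\delta k\qquad\text{for both signs and every symmetry }\sigma .
\end{equation}
\end{proposition}

The proof needs a lemma showing that small changes of a labeling rarely keep many Fourier coefficients on prescribed lines.

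\begin{lemma}\label{lem:lines}
Let $0<\theta<1$, $x_0\in\Omega_S$ and $C_\theta\le m\le k/2$. Let $E\subset\widehat G$ have $\lambda(E)\ge\theta$, and for each $\chi\in E$ fix a real affine line in $\C$. Consider the $x\in\Omega_S$ with $\|x-x_0\|^2=m$ such that $\hat x(\chi)$ lies on its line for all $\chi\in E$ outside a set of measure at most $(\theta/200)^2$. Their number is at most
\[
\exp\big((1-\theta^2/400)\,m\log(k/m)+C_\theta m\big).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the set where $x$ differs from $x_0$. The change $\eps_s=\pm1$ at $s\in Z$ is determined by $x_0$. Let $n_\chi$ be a unit normal to the line at $\chi$. Put
\[
f_s=\eps_s\re(\bar n_\chi\chi(s))\,1_E\in L^2(\lambda),\qquad f_Z=\sum_{s\in Z}f_s .
\]
Then $\|\sum z_sf_s\|\le\|z\|$ for real $z$. The hypothesis says that $f_Z$ equals a fixed function $b$ outside the exceptional set. Also, by Cauchy--Schwarz,
\[
\sum_{s\in Z}\|f_s\|^2=\frac m2\lambda(E)+\frac12\re\int_E\bar n_\chi^2\sum_{s\in Z}\chi(2s)\,d\lambda\ge\frac{\theta m-\sqrt{2^dm}}2\ge\frac{\theta m}3 .
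\]
Split $Z=Z_1\sqcup Z_2$ uniformly at random. Khintchine's inequality gives, pointwise,
\[
\E|f_{Z_2}|\ge\frac13\Big(\sum_{s\in Z}f_s^2\Big)^{1/2}\ge\frac1{3\sqrt m}\sum_{s\in Z}f_s^2 .
\]
So some splitting has $\int|f_{Z_2}|\,d\lambda\ge\theta\sqrt m/9$. The exceptional set contributes at most $\theta\sqrt m/200$ to this integral. Put $g(s)=\ip{\operatorname{sign}(b-f_{Z_1})}{f_s}$. Then
\[
\sum_{s\in Z_2}g(s)\ge\theta\sqrt m/10,\qquad\sum_{s\in S}g(s)^2\le1 .
\]
The set $P=\{s:|g(s)|\ge\theta/(20\sqrt m)\}$ is determined by $Z_1$ and has at most $400m/\theta^2$ points. By Cauchy--Schwarz, $|Z_2\cap P|\ge\theta^2m/400$. To specify $Z$, choose $Z\setminus(Z_2\cap P)$, which has at most $(1-\theta^2/400)m$ points, then its subset $Z_1$, and then a subset of $P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:far}]
If the proposition is false, there is a sequence of triples $(G,S,S')$ with $k\to\infty$ along which the event has probability $e^{-o(k)}$. From now on let $x$ have the law $\mu_S$ conditioned on the event, so that $D(x\|\mu_S)=o(k)$. Choose $x'$ as a function of $x$. By (F3), couple $x$ with $y\sim\mu_S$ so that $\E\|x-y\|^2=o(k)$.

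We use frames with $T=S\cup S'$. For two signals on the same support,
\[
\|Q(x)-Q(y)\|_{L^1(\omega)}\le C\|x-y\| .
\]
If each of $y_1,y_2$ has law $\mu_S$ or $\mu_{S'}$, then Cauchy--Schwarz and the third moment bound for $Q$ give
\begin{equation}\label{eq:interp}
\E\|Q(y_1)-Q(y_2)\|_{L^1(\omega)}=o(\sqrt k)\quad\Longrightarrow\quad\E\|Q(y_1)-Q(y_2)\|^2=o(k).
\end{equation}

\emph{Step 1: the competitor is nearly typical.} Apply Proposition~\ref{prop:list} to $y$, with an arbitrary accuracy $\delta_0$. Then
\[
H(x\mid x')\le H(x\mid y)+I(y;Y\mid x')+H(\Lambda)+H(y\mid Y,\Lambda).
\]
The first and third terms are $o(k)$. The last is at most $Ck\sqrt{\delta_0}$, by rounding the conditional mean and using (F4). Since $Q(x')=Q(x)$, we can apply \eqref{eq:interp} to two conditionally independent copies of $y$ given $x'$. Thus $\E\|Q(y)-\E[Q(y)\mid x']\|^2=o(k)$, and the second term is $o(k)$ by (F1). As $\delta_0$ is arbitrary, $H(x\mid x')=o(k)$.

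By \eqref{eq:comp}, $\mu_{S'}(x')=\mu_S(x)$. Hence
\[
D(x'\|\mu_{S'})=D(x\|\mu_S)+H(x\mid x')=o(k).
\]
Extend the coupling by $y'\sim\mu_{S'}$ with $\E\|x'-y'\|^2=o(k)$.

\emph{Step 2: nearby pairs.} Fix a small $\theta>0$, and put $R=\lceil20(200/\theta)^2\rceil$. Choose $\delta_1>0$ small in terms of $\theta$. Apply Proposition~\ref{prop:list} to $y'$ with accuracy $\delta_1$, using a frame for $(S',T)$. This gives $\tau$, $Y'$ and $\Lambda'$. Finally choose $0<\eta\le\delta_1$ small in terms of $\theta$ and $\tau$.

Obtain $x_0$ from $y$ by resampling each coordinate independently with probability $\eta$. Put $m=2p(1-p)\eta k$ and $U=(x_0,Y',\Lambda')$. With probability $1-o(1)$ we have $\|x-x_0\|^2=m+o(k)$. Given $x_0$, the coordinates of $y$ are independent, and each differs from that of $x_0$ with probability at most $\eta$. So $H(y\mid x_0)\ge m\log(1/\eta)$.

Multilinearity gives $\E\|Q(y)-Q(x_0)\|^2\le C\eta k$, and \eqref{eq:interp} gives $\E\|Q(y')-Q(y)\|^2=o(k)$. By (F1), $I(x;Y'\mid x_0)\le C\eta k/\tau$. Since $H(y\mid x)$ and $H(\Lambda')$ are $o(k)$, we obtain
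\begin{equation}\label{eq:entropy}
H(x\mid U)\ge m\log(1/\eta)-C_\tau m .
\end{equation}

Let $(x_i,x_i')$, $1\le i\le R+1$, be conditionally independent copies of $(x,x')$ given $U$. Put $\xi_i=x_i-x_1$ and $\xi_i'=x_i'-x_1'$. By the choice of $U$,
\begin{equation}\label{eq:diff}
\E\|\xi_i\|^2\le3\delta_1k,\qquad\E\|\xi_i'\|^2\le3\delta_1k .
\end{equation}

\emph{Step 3: the differences span the plane at most frequencies.} Let $V_r(\chi)\subset\C$ be the real affine span of $\hat x_1(\chi),\dots,\hat x_r(\chi)$. It grows at most twice as $r$ increases. So for some $r\le R$,
\[
\E\,\lambda\{\chi:\hat x_{r+1}(\chi)\notin V_r(\chi)\}\le2/R .
\]
Put $E=\{\chi:V_r(\chi)\ne\C\}$. We claim that $\lambda(E)<\theta$ with probability at least $1/2$.

Suppose not. For $\chi\in E$ choose a line containing $V_r(\chi)$. By Markov's inequality, with probability at least $1/3$ the signal $x_{r+1}$ satisfies the hypotheses of Lemma~\ref{lem:lines}, at a distance $m+o(k)$ from $x_0$. The set $E$ and the lines are functions of $x_1,\dots,x_r$. On the complementary event, except with probability $o(1)$, the signal $x_{r+1}$ lies in a Hamming ball about $x_0$ with at most $\exp(m\log(1/\eta)+Cm)$ points. Therefore
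\[
H(x\mid U)=H(x_{r+1}\mid U,x_1,\dots,x_r)\le(1-\theta^2/1200)\,m\log(1/\eta)+C_\theta m .
\]
For small $\eta$ this contradicts \eqref{eq:entropy}, which proves the claim.

\emph{Step 4: a linear relation.} Let $\Xi=(\xi_i,\xi_i')_{i\le r}$. It determines $E$. By \eqref{eq:diff} and (F4), $H(\Xi)\le CRk\sqrt{\delta_1}\le\theta^2k/4$. The relative entropy, with respect to $\mu_{S'}$, of the law of $x_1'$ given $\Xi$ has mean
\[
D(x'\|\mu_{S'})+I(x_1';\Xi)\le\theta^2k/3 .
\]
So there is a value of $\Xi$ for which this relative entropy is at most $\theta^2k$ and $\lambda(E)<\theta$. Condition on this value for the rest of the proof. By (F3), couple $x_1'$ with $z\sim\mu_{S'}$ so that $\E\|x_1'-z\|^2\le\theta k$.

Subtracting $|\hat x_1|^2=|\hat x_1'|^2$ from $|\hat x_i|^2=|\hat x_i'|^2$ gives
\[
2\re\big(\hat x_1\overline{\hat\xi_i}\big)+|\hat\xi_i|^2=2\re\big(\hat x_1'\overline{\hat\xi_i'}\big)+|\hat\xi_i'|^2 .
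\]
For $\chi\notin E$ the numbers $\hat\xi_i(\chi)$ span $\C$ over $\R$. Hence $\hat x_1(\chi)=F_\chi(\hat x_1'(\chi))$ for a non-random real affine map $F_\chi$.

Let $E'$ be the set of $\chi\notin E$ for which $F_\chi$ is not a linear isometry. For such $\chi$, the point $\hat x_1'(\chi)/\sqrt k$ lies in the zero set of a fixed non-zero polynomial of degree at most two on $\R^2$. Every such zero set misses a disc of a fixed radius about one of the points of $\{0,1,2\}^2$. Otherwise, by compactness, a non-zero polynomial of degree at most two would vanish at all nine points. By the central limit theorem, $\hat z(\chi)/\sqrt k$ tends to an isotropic Gaussian, uniformly over $\chi$ with $|\kappa_{S'}(\chi)|\le k^{-1/4}$. These characters have measure $1-o(1)$, and those in $E'$ satisfy $\E|\hat x_1'(\chi)-\hat z(\chi)|^2\ge ck$. Parseval's identity now gives $\lambda(E')\le C\theta$.

Let $\mathcal T$ be the operator that applies $F_\chi$ to the Fourier coefficient at each $\chi\notin E\cup E'$, sets the other coefficients to zero, and takes the real part of the inverse transform. It is a contraction. Each of these $F_\chi$ is a rotation or a reflection, so
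\[
(\mathcal Tz)(g)=\sum_s\big(u(g-s)+v(g+s)\big)z(s)
\]
for real functions $u,v$ with $\|u\|^2+\|v\|^2\le1$. Moreover,
\[
\E\|x_1-\mathcal Tx_1'\|^2\le\E\int_{E\cup E'}|\hat x_1'|^2d\lambda\le2k\lambda(E\cup E')+2\E\|x_1'-z\|^2\le C\theta k .
\]
Hence $\E\|x_1-\mathcal Tz\|^2\le C\theta k$.

\emph{Step 5: the relation is a symmetry.} For at least $k/2$ points $g\in S$, the variable $X=(\mathcal Tz)(g)$ has mean square distance at most $C\theta$ from $\{-p,1-p\}$. Write $X=\sum_{s\in S'}b_sz(s)$, where $\sum b_s^2\le1$. Since $X$ has bounded moments, Cauchy--Schwarz gives
\[
\E\big[(X+p)^2(X-1+p)^2\big]\le C\sqrt\theta .
\]
In the orthogonal multilinear expansion of $(X+p)(X-1+p)$, the constant term is $p(1-p)(\sum b_s^2-1)$ and the quadratic part is $\sum_{s\ne s'}b_sb_{s'}z(s)z(s')$. Thus $\sum b_s^2\ge1-C\theta^{1/4}$ and $(\sum b_s^2)^2-\sum b_s^4\le C\sqrt\theta$. It follows that $\max|b_s|\ge1-C\theta^{1/4}$.

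So at least $k/2$ pairs $(g,s)$ have $|u(g-s)+v(g+s)|\ge1-C\theta^{1/4}$. At most $2^d\theta^{-4}$ pairs have both $|u(g-s)|\ge\theta$ and $|v(g+s)|\ge\theta$. Hence one entry of $u$ or $v$ has modulus at least $1-C\theta^{1/4}$, and the squares of all other entries sum to at most $C\theta^{1/4}$. This entry specifies a symmetry $\sigma$ and a sign with $\E\|\mathcal Tz\pm\sigma z\|^2\le C\theta^{1/4}k$. Therefore $\E\|x_1\pm\sigma x_1'\|^2\le C\theta^{1/4}k$, which contradicts \eqref{eq:far} for small $\theta$.
\end{proof}

\subsection{Nearby competitors}

\begin{proposition}\label{prop:near}
There is $c_0>0$ with the following property. Let $S\subset T\subset G$ with $|T|\le k^3$. Let $1\le m\le k$, put $L=\log(e|T|/m)$, and assume $mL^3\le c_0k$. For $x\sim\mu_S$, consider the event that for some $k$-point set $S'\subset T$, some $y\in\Omega_{S'}$ differs from $x$ at exactly $m$ points and has $|\hat y|=|\hat x|$. This event has probability at most $\exp(-c\max(m,k^{1/4}))$.
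\end{proposition}

\begin{proof}
Put $z=y-x$. Its $m$ non-zero entries lie in $\{\pm1,\pm p,\pm(1-p)\}$. Since $|S\setminus S'|=|S'\setminus S|$, at least $m/2$ of them are in $S$. At each of those points, $x$ and $z$ have opposite signs.

We choose constants in the order $C_1,\eps,\eps',c_0$, the first large and the others small. Let $\omega$ be an $\eps$-frame for $(S,T)$, and put $\theta=C_1\max(mL,k^{1/4})/k$.

\emph{Case 1: $\omega\{\hat z\ne0\}\ge\theta$.} For fixed $z$, the equations $2\re(\hat x\overline{\hat z})=-|\hat z|^2$ confine $x$ to an affine subspace of $\R^S$. Its direction lies in the kernel of the quadratic form
\[
f\mapsto\int_{\hat z\ne0}\Big(\re\big(\hat f\,\overline{\hat z}/|\hat z|\big)\Big)^2d\omega .
\]
This form has norm at most $2$. Since $\omega\{|\kappa_S|>1/2\}\le C/k$, identity \eqref{eq:iso} shows that its trace is at least $(\theta k-C)/4$. So the subspace has codimension at least $\theta k/10$. As in Odlyzko's lemma \cite{Odl}, that many coordinates are functions of the others, and the subspace has probability at most $(1-q)^{\theta k/10}$. There are at most $e^{3mL}$ vectors $z$. For large $C_1$, this case has probability at most $\exp(-\max(m,k^{1/4}))$.

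\emph{Case 2: $\omega\{\hat z\ne0\}<\theta$.} We use (F6) as in \cite{RV}. Here $\|z\|^2\le\int|\hat z|^2d\omega\le\theta m\|z\|^2$. So $\theta m\ge1$, which forces $m\ge k^{1/3}$ and $\theta=C_1mL/k$.

Put $w=\re\int\hat z(\chi)\bar\chi\,d\omega$ on $T$. The frame inequality gives $\|w-z\|\le\eps\sqrt m$. For small $\eps$, therefore, $|w-z|<q/4$ outside at most $\eps m$ points. Apply (F6) with $b=3\sqrt{\theta m}$ and $M=\lceil\eps'm/L\rceil$. At each point,
\[
\Prob(|\tilde w-w|\ge q/4)\le2\exp\Big(-\frac{c\eps'}{\theta L}\Big)\le2\exp\Big(-\frac{c\eps'L}{C_1c_0}\Big)\le\frac{\eps m}{|T|},
\]
if $c_0$ is small. So some outcome $\tilde w$ has $|\tilde w-z|<q/2$ outside at most $2\eps m$ points. The set $P=\{s\in S:|\tilde w(s)|>q/2\}$ then has between $m/3$ and $2m$ points, and $x$ has the sign of $-\tilde w$ at all but $2\eps m$ of them.

For a fixed $\tilde w$, this happens with probability at most
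\[
\sum_{j\le2\eps m}\binom{2m}{j}(1-q)^{m/3-j}\le e^{-c_2m},
\]
where $c_2>0$ depends only on $p$, provided $\eps$ is small. The number of possible $\tilde w$ is at most $\exp(M\log(C_\eps|T|/M))$. Since $M\le2\eps'm/L$, this is at most $e^{c_2m/2}$ for small $\eps'$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Choose $0<\delta<q^2$ so small that $m\log^3(2ek/m)\le c_0k$ whenever $1\le m\le\delta k/q^2$. If $p\ne1/2$, require also that $\delta<(1-2p)^2$. We discard the following events.
\begin{enumerate}
\item The exceptional event of Proposition~\ref{prop:supports}.
\item The event of Proposition~\ref{prop:far}, for each $S'\in\mathcal L$.
\item The event of Proposition~\ref{prop:near} with $T=S\cup\sigma S'$, for each $S'\in\mathcal L$, each of the at most $2k^2$ symmetries for which $\sigma S'$ meets $S$, and each $m$ with $k/\log^4k\le m\le\delta k/q^2$.
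\item The event of Proposition~\ref{prop:near} with $T=S+S-S$, for each $1\le m<k/\log^4k$.
\item The event $\sum_gx(g)=0$.
\end{enumerate}
The first has probability at most $k^{-a}$, and the last has probability $O(k^{-1/2})$. Since $|\mathcal L|\le\exp(k^{1-a/2})$, the others have total probability at most $e^{-k^{1/5}}$.

Let $(S',A')$ be a competitor. After a translation, $S'\in\mathcal L$. Some $y=\pm\sigma x'$ then has $\|x-y\|^2<\delta k$. If $p\ne1/2$ the sign is plus, because $|x+\sigma x'|\ge\min(q,|1-2p|)$ on $S$. For every $p$, therefore, $y\in\Omega_{\sigma S'}$. The signals $x$ and $y$ differ at fewer than $\delta k/q^2<k$ points. So $\sigma S'$ meets $S$, and since $S'-S'=S-S$, it lies in $S+S-S$. Having discarded the third and fourth events, we conclude that $y=x$. The minus sign would give $\sum_gx(g)=0$ by \eqref{eq:comp}. Hence $x=\sigma x'$, and the partitions are equivalent.
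\end{proof}

\section{Atoms taken from a finite alphabet}\label{sec:finite}

We can now prove the main result. Here $G$ may again be infinite.

\begin{theorem}[Patterson's prediction]\label{thm:main}
Fix $d\ge1$, $K\ge2$, and positive numbers $p_1,\dots,p_K$ with sum one. Let $G$ be an abelian group whose finite subgroups can be generated by $d$ elements, and let $S\subset G$ be any set of $k$ points. Place each point of $S$ independently in $A_i$ with probability $p_i$. Then $(A_1,\dots,A_K)$ is determined with probability at least
\[
1-Ck^{-1/(30d+60)},
\]
where $C$ depends only on $d$ and the $p_i$.

On this event, for all generic $\alpha_1,\dots,\alpha_K$, every finitely supported signal $G\to\{0,\alpha_1,\dots,\alpha_K\}$ with the Fourier magnitudes of $\sum_i\alpha_i1_{A_i}$ is its image under a symmetry.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:two}, we may assume that $(A_i,S\setminus A_i)$ is determined for every $i$.

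At most $2k$ symmetries preserve $S$. Each such $\sigma$ other than the identity has at most $2^d$ fixed points, so $S$ contains at least $(k-2^d)/3$ disjoint pairs $(s,\sigma s)$ of distinct points. Hence, for all $i,j$,
\begin{equation}\label{eq:disjoint}
\Prob(\sigma A_i\cap A_j=\emptyset)\le(1-p_ip_j)^{(k-2^d)/3}.
\end{equation}
We may therefore also assume that $\sigma A_i$ meets $A_j$ for all such $\sigma,i,j$.

Let $(A_1',\dots,A_K')$ be a homometric partition of a set $S'$. Merging classes preserves homometry. So there are symmetries $\sigma_i$ with $\sigma_iS=S'$ and $\sigma_iA_i=A_i'$; in the language of \cite{BEG}, the partitions are pseudo-equivalent. For $i\ne j$, the symmetry $\sigma_j^{-1}\sigma_i$ preserves $S$ and maps $A_i$ to a set disjoint from $A_j$. It must be the identity, so the partitions are equivalent. The last statement follows from Lemma~\ref{lem:generic}.
\end{proof}

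\section{Examples}\label{sec:examples}

\begin{example}[Some labelings remain ambiguous]\label{ex:product}
Let $R\subset7\Z$ be a finite set that is not a translate of $-R$. The sets $S=\{0,1,3\}+R$ and $S'=\{0,1,3\}-R$ are homometric. They are not equivalent, as one sees by canceling a common factor from their generating polynomials. The partitions
\[
(R,\ \{1,3\}+R)\qquad\text{and}\qquad(-R,\ \{1,3\}-R)
\]
are homometric as well. So this placement of a second kind of atom does not resolve the ambiguity, however large $R$ is. By Theorem~\ref{thm:two}, all but a vanishing fraction of the labelings of $S$ do resolve it as $|R|\to\infty$.
\end{example}

\begin{example}[Full support]\label{ex:full}
Let $S=G=\Z_N$. Two subsets are homometric exactly when the partitions formed with their complements are. Here $G$ is the only possible support, so Proposition~\ref{prop:supports} is not needed. The proof of Theorem~\ref{thm:two} shows that for large $N$, with probability at least $1-e^{-N^{1/5}}$, every set homometric to $A$ is equivalent to $A$ or, when $|A|=N/2$, to its complement. Conditioning on $|A|=\lfloor pN\rfloor$ multiplies the failure probability by $O(\sqrt N)$. This is the statement sought in \cite[Problem 3]{BE22}, with the exception that is unavoidable at density $1/2$.

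Indeed, take $N$ even and $p=1/2$. With probability of order $N^{-1/2}$ we have $|A|=N/2$, and then exchanging the two kinds gives a homometric partition. By \eqref{eq:disjoint}, the two partitions are equivalent only with exponentially small probability. So no exponent larger than $1/2$ is possible in Theorem~\ref{thm:two}.
\end{example}

\section{Further questions}\label{sec:ext}

\begin{enumerate}
\item Does the conclusion about signals in Theorem~\ref{thm:main} hold for all distinct positive weights, such as atomic numbers? Genericity lets us separate the autocorrelation into its parts $c_{ij}+c_{ji}$, and Lemma~\ref{lem:rigid} depends on this.
\item We have not tried to optimize the exponent. Apart from the exchange in Example~\ref{ex:full}, the only polynomial loss comes from Proposition~\ref{prop:supports}. Is the remaining failure probability at most $e^{-k^c}$ for every support?
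\item Proposition~\ref{prop:list} tolerates noise of constant variance on a known support, but the restriction of the competing supports is arithmetic. How many photons are needed to recover a randomly labeled crystal whose support is arbitrary and unknown?
\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{AD} F. Amoroso and R. Dvornicich, A lower bound for the height in abelian extensions, \emph{J. Number Theory} 80 (2000), 260--272.
\bibitem{BSS} J. Batson, D. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.} 41 (2012), 1704--1721.
\bibitem{BE20} T. Bendory and D. Edidin, Toward a mathematical theory of the crystallographic phase retrieval problem, \emph{SIAM J. Math. Data Sci.} 2 (2020), 809--839.
\bibitem{BE22} T. Bendory and D. Edidin, Algebraic theory of phase retrieval, arXiv:2203.02774.
\bibitem{BEG} T. Bendory, D. Edidin and I. Gonzalez, Finite alphabet phase retrieval, arXiv:2301.10647.
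\bibitem{Cov} T. Cover, Broadcast channels, \emph{IEEE Trans. Inform. Theory} 18 (1972), 2--14.
\bibitem{SHS} M. K. de Carli Silva, N. Harvey and C. Sato, Sparse sums of positive semidefinite matrices, \emph{ACM Trans. Algorithms} 12 (2016), Article 9.
\bibitem{ES} D. Edidin and A. Suresh, The generic crystallographic phase retrieval problem, arXiv:2307.06835.
\bibitem{Els} V. Elser, The complexity of bit retrieval, arXiv:1601.03428.
\bibitem{EJ} W. Q. Erickson and N. B. Jones, Homometric subsets of $\Z_n$ with cardinality 5: classification and enumeration, arXiv:2412.08997.
\bibitem{Fre} D. Freedman, On tail probabilities for martingales, \emph{Ann. Probab.} 3 (1975), 100--118.
\bibitem{FK} A. Frieze and R. Kannan, Quick approximation to matrices and applications, \emph{Combinatorica} 19 (1999), 175--220.
\bibitem{GR} S. Ghosh and P. Rigollet, Multi-reference alignment for sparse signals, uniform uncertainty principles and the beltway problem, arXiv:2106.12996.
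\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, \emph{IEEE Trans. Inform. Theory} 51 (2005), 1261--1282.
\bibitem{LSS} P. Lemke, S. Skiena and W. Smith, Reconstructing sets from interpoint distances, in \emph{Discrete and Computational Geometry}, Springer, 2003, 597--631.
\bibitem{Mar} K. Marton, A simple proof of the blowing-up lemma, \emph{IEEE Trans. Inform. Theory} 32 (1986), 445--446.
\bibitem{Odl} A. Odlyzko, On subspaces spanned by random selections of $\pm1$ vectors, \emph{J. Combin. Theory Ser. A} 47 (1988), 124--133.
\bibitem{Pat} A. L. Patterson, Ambiguities in the X-ray analysis of crystal structures, \emph{Phys. Rev.} 65 (1944), 195--201.
\bibitem{Pis} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, \emph{S\'eminaire d'analyse fonctionnelle} 1980--1981, Expos\'e 5.
\bibitem{RCLV} J. Ranieri, A. Chebira, Y. M. Lu and M. Vetterli, Phase retrieval for sparse signals: uniqueness conditions, arXiv:1308.3058.
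\bibitem{Ros} J. Rosenblatt, Phase retrieval, \emph{Comm. Math. Phys.} 95 (1984), 317--343.
\bibitem{RS} J. Rosenblatt and P. Seymour, The structure of homometric sets, \emph{SIAM J. Algebraic Discrete Methods} 3 (1982), 343--350.
\bibitem{RV} M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, \emph{Comm. Pure Appl. Math.} 61 (2008), 1025--1045.
\bibitem{ZZ} R. Zhang and H. Zhang, Stability of sparse crystallographic phase retrieval, arXiv:2611.40405.
\end{thebibliography}

\end{document}
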